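# Optimal Client Selection from Known Dissimilarity Bounds, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Diverse client selection uses pairwise gradient dissimilarities to replace a population of $N$ clients by a small weighted subset. We determine how small the subset can be. Suppose that the server knows upper bounds on the distances between client gradients and can obtain the exact gradient of any client it selects. Let $W_k$ be the largest average distance, over gradients obeying the bounds, to their best $k$-dimensional subspace. For every set of bounds and every model dimension $d\ge\ln N$, the number of clients necessary and sufficient for root-mean-square aggregation error $\varepsilon$ is, up to universal constants, the least $k$ with $W_k\le\varepsilon\sqrt k$. The lower bound covers adaptive, randomized and nonlinear rules. The upper bound is attained in expected polynomial time by an unbiased, non-adaptive sampler with convex weights. The same formula gives the number of distinct clients needed to train a model when the client losses are strongly convex. Finally, we show that substituting the facility location value for $W_k$ overestimates the optimal size $K$ by a factor $O(\log 2K)$ for Euclidean bounds and $O(\log^2N)$ for general metrics. Both factors are attained.

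## 1 Introduction

Clients in federated learning are often redundant, and a server that knows which clients resemble each other should be able to contact fewer of them. DivFL (Balakrishnan et al., 2022) makes this idea concrete. It bounds the error of aggregating over a subset by a facility location function of the gradient distances, and reduces that function greedily. Its analysis assumes that the resulting error is small and proves convergence up to a floor determined by that error. Its authors point out that the best subset size is unknown and that the choice of selection objective is unclear.

Both issues lead to one question: *given a particular dissimilarity matrix, what is the best that any selection rule can do with it?* A worst-case bound over all matrices does not answer this, because the purpose of diverse selection is to exploit the matrix at hand. We need upper and lower bounds that match on every matrix.

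In this paper we prove such bounds, reading the matrix as a list of known upper bounds on gradient distances. Facility location measures the distance from the gradients to $k$ *points*. The quantity that governs the problem is their worst-case distance $W_k$ to a $k$-dimensional *subspace*. With $O(k)$ clients one can achieve error $W_k/\sqrt k$, and in dimension at least $\ln N$ no rule improves this tradeoff by more than a constant factor in the number of clients (Theorem 1). No clustering, doubling or decay condition is needed. A convex program finds the optimal size up to a constant factor, and also supplies the sampler.

The result carries over to training. For strongly convex losses, training on a single draw from the sampler uses, up to a constant, the fewest distinct clients possible. For smooth losses, drawing afresh in each round of gradient descent gives convergence with no error floor (Theorem 2). We also measure how well facility location describes the optimum. It is exact for deterministic rules. After division by $\sqrt k$, it is correct for randomized rules up to logarithmic factors whose worst-case order we determine (Theorem 3).

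## 2 Background and Related Work

There are $N\ge2$ clients with weights $p_i>0$ summing to one, and the objective is

$$\min_{w\in\mathbb R^d} f(w)=\sum_{i=1}^N p_iF_i(w).$$

For a metric $D$ on the clients, the facility location value is

$$G_K=\min_{1\le|S|\le K}\ \sum_i p_i\min_{j\in S}D_{ij}.$$

**Client Selection.** DivFL adapts the CRAIG coreset method (Mirzasoleiman et al., 2020). Other schemes use update norms (Chen et al., 2020), clustered sampling (Fraboni et al., 2021), pairwise heterogeneity and latency (Vardhan et al., 2025), or determinantal sampling (Xu et al., 2026). Axiotis et al. (2024) combine clustering with sensitivity sampling for data selection. These works analyze particular schemes or optimize within a family of schemes. Our benchmark is the set of all rules with the same prior information.

**Quadrature in Metric Spaces.** Estimating an aggregate from distance bounds is the problem of integrating a Lipschitz function. Bakhvalov (1959) found the optimal randomized rate on a cube of fixed dimension. The closest general result that we know is by Creutzig et al. (2009), for real-valued functions. They show that the optimal deterministic error is $G_K$, and that quantization with control variates has error of order $K^{-1/2}$ times the quadratic version of $G_K$. Their randomized lower bound is of order $\sqrt K\sup_{m\ge4K}(G_{m-1}-G_m)$. These bounds can be far apart: on $N\gg K$ equally weighted clients at mutual distance one, they are $1/\sqrt K$ and $\sqrt K/N$. We close the gap for vector-valued functions on every finite metric space.

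Spectral upper bounds are known when the function class is a fixed ellipsoid (Bach, 2017; Krieg, 2019; Hayakawa et al., 2022). The principle of integrating a subspace exactly and sampling the remainder is classical.

**Borrowed Techniques.** Our lower bound combines a regularized form of Lewis's (1978) change of density with a tensor-square construction. The latter is closely related to the Schur product technique of Vybíral (2020) and Hinrichs et al. (2022). The use of Gaussian priors to neutralize adaptivity is standard (Traub et al., 1988). Our sampler is a constraint-preserving random walk in the spirit of Deville and Tillé (2004), Bansal (2019) and Harshaw et al. (2024). Section 5 uses the radii and selection procedure of Mettu and Plaxton (2003).

## 3 Selection from Dissimilarity Bounds

We first define the optimal subset size and the geometric quantity that will characterize it. We then describe the sampler.

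### 3.1 The Cost of Approximating the Full Aggregate

A *field* is a list $g=(g_1,\dots,g_N)$ of vectors in a Euclidean space, such as the client gradients at one point. Its mean is $\bar g=\sum_ip_ig_i$. A *similarity model* is a finite list of constraints

$$\sum_{i<j}c^{\ell}_{ij}\,\|g_i-g_j\|^2\le1,\qquad c^\ell_{ij}\ge0,\tag{1}$$

in which the pairs having some positive coefficient form a connected graph on the clients. A field is *admissible* if it satisfies (1). Let $\Delta$ be the largest pairwise distance in an admissible field.

The main example is the *matrix model* $\|g_i-g_j\|\le D_{ij}$, where $D$ is a metric. Clients known to be identical can be merged beforehand. Form (1) also covers bounded gradient variance, bounded variance within clusters, smoothness on a graph, and their intersections.

A *rule with budget $K$* knows $p$ and the similarity model. It queries at most $K$ clients, receives their vectors $g_i\in\mathbb R^d$, and outputs a vector $\hat g$. It may be randomized, adaptive and nonlinear. Its *error* is the supremum of $(\mathbb E\|\hat g-\bar g\|^2)^{1/2}$ over admissible fields. Let $K_{\rm opt}(\varepsilon)$ be the least budget of a rule with error at most $\varepsilon$.

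Define

$$W_k=\sup_{g\text{ admissible}}\ \min_{\dim U\le k}\ \sum_ip_i\operatorname{dist}(g_i,U),\qquad 
\kappa(\varepsilon)=\min\{k\ge1:W_k\le\varepsilon\sqrt k\}.\tag{2}$$

Here $g$ may have any finite dimension and $U$ is a linear subspace. Since $W_N=0$, we have $\kappa(\varepsilon)\le N$. Since $W_k$ is non-increasing,

$$\kappa(\varepsilon/\sqrt a)\le a\,\kappa(\varepsilon)\quad\text{for every integer }a\ge1.\tag{3}$$

### 3.2 Balanced Sampling of Clients

The Gram matrices of admissible fields with mean zero form the compact convex set

$$\mathcal Q=\Big\{Q\succeq0:\ Qp=0,\ \ \sum_{i<j}c^\ell_{ij}(Q_{ii}+Q_{jj}-2Q_{ij})\le1\ \text{ for all }\ell\Big\}.$$

For a scale $\lambda>0$ and sampling intensities $q\in\mathbb R^N_{>0}$, put

$$\Lambda=\operatorname{diag}(p_i/\sqrt{q_i}),\qquad H(q,Q)=\lambda^{-2}\Lambda Q\Lambda,\qquad \delta(H)=\operatorname{tr}H(I+H)^{-1}.$$

The function $\delta$ is a soft count of the eigenvalues above one. We trade this count against the total intensity:

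$$J_\lambda(q)=\sum_iq_i+\max_{Q\in\mathcal Q}\delta(H(q,Q)),\qquad\Psi(\lambda)=\inf_qJ_\lambda(q).\tag{4}$$

This is a convex program (Appendix A.1). Algorithm 1 solves it and identifies a few linear statistics that must be reproduced exactly. It then removes clients while preserving those statistics. The symbol $\circ$ denotes the entrywise product.

---

**Algorithm 1** Balanced client sampling

**Input:** weights $p$, a similarity model, accuracy $\varepsilon$.

1. For $k=1,2,\dots$, set $\lambda=\varepsilon/\sqrt k$ and minimize $J_\lambda$ approximately (Appendix A.3). Stop when a $q$ with $J_\lambda(q)\le2k$ is found.
2. Find $B$ with $0\preceq B\preceq I$, $\operatorname{tr}B\le4k$, and $\operatorname{tr}((I-B)H(q,Q))\le8k$ for all $Q\in\mathcal Q$.
3. Let $E$ be the span of the eigenvectors of $B$ with eigenvalue at least $1/2$. Let $Y$ be the span of $\mathbf 1$, $(p_i/q_i)_i$ and $\operatorname{diag}(q)^{-1/2}E$.
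4. Set $x=q$, $Z=\sum_iq_i$ and $m_0=4096k$. While $m=|\operatorname{supp}x|$ exceeds $m_0$:
   - Let $P$ be the orthogonal projector onto the vectors $v$ that are supported on $\{i:0<x_i\le2Z/m\}$ and satisfy $x\circ v\perp Y$.
   - Draw $i$ uniformly from $\{i:P_{ii}\ge1/2\}$, and an independent uniform sign $s$.
   - Set $v=Pe_i/P_{ii}$ and $x\leftarrow x+s\,x\circ v$.
5. **Return** the weights $\gamma_i=p_ix_i/q_i$. The server queries their support and forms $\sum_i\gamma_ig_i$.

---

Steps 1–3 are performed once. Only steps 4 and 5 are repeated when a fresh subset is wanted.

## 4 Optimality and Convergence Analysis

Two lemmas drive the analysis. The first says that exact balance is compatible with a small support and with a covariance comparable to that of independent sampling.

**Lemma 1** (Balanced thinning). *Let $q\in\mathbb R^N_{>0}$, let $Y$ be a subspace containing $\mathbf 1$, and let $m_0\ge\max\{64,8\dim Y\}$ be an integer. The loop in step 4 ends after at most $2N$ iterations in expectation. Its output $x\ge0$ has at most $m_0$ nonzero entries and satisfies*

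$$x-q\perp Y,\qquad\mathbb Ex=q,\qquad\operatorname{Cov}(x)\preceq\frac{128Z}{m_0}\operatorname{diag}(q).$$

The second turns the value of the same convex program into an obstruction.

**Lemma 2** (A field whose mean is hard to reach). *For every $\lambda>0$ and $K\ge1$ there is an admissible field $h$ with $\|\bar h\|\le\Delta$ such that, for all $|S|\le K$,*

$$\operatorname{dist}\big(\bar h,\operatorname{span}\{h_i:i\in S\}\big)\ge\frac{\lambda\,(\Psi(\lambda)-2K)}{4\sqrt K}.$$

**Theorem 1** (The optimal subset size). *There are universal constants $c,C>0$ such that, for all weights $p$, every similarity model, every $\varepsilon>0$ and every $d\ge\ln N$,*

$$c\,\kappa(\varepsilon)\le K_{\rm opt}(\varepsilon)\le C\,\kappa(\varepsilon).$$

*Algorithm 1 attains the upper bound in every dimension. Its weights are nonnegative, sum to one and satisfy $\mathbb E\gamma=p$. For rational input it runs in expected polynomial time, with linear algebra performed in exact real arithmetic.*

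In particular, adaptivity, bias, negative weights and nonlinear aggregation together save at most a constant factor in the number of clients.

The lower bound also survives fairly accurate two-sided information. Suppose that $D_{ij}=\|z_i-z_j\|$ and that the squared distances are known to lie in $[(1-\eta)D_{ij}^2,D_{ij}^2]$, where $0<\eta\le1$. Every field $(\sqrt{1-\eta}\,z_i,\sqrt\eta\,g_i)$ with $g$ admissible meets this condition. If there are at least $\ln N$ coordinates for the second block, Theorem 1 and (3) show that $\Omega(\eta\,\kappa(\varepsilon))$ clients are still needed.

We now turn to training. Let $w^*$ minimize $f$.

**Assumption 1.** *Each $F_i$ is differentiable and $\mu$-strongly convex.*

**Assumption 2.** *The field $(\nabla F_i(w^*))_i$ is admissible.*

**Assumption 3.** *Each $F_i$ is $L$-smooth, with $L\ge\mu$, and $\|w^*\|\le R$.*

**Theorem 2** (Training). *Write $\kappa=\kappa(\mu\varepsilon)$.*

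*(a) Under Assumptions 1 and 2, draw $\gamma$ once from Algorithm 1 with accuracy $\mu\varepsilon$. The minimizer $w_\gamma$ of $\sum_i\gamma_iF_i$ depends on $O(\kappa)$ clients and satisfies $\mathbb E\|w_\gamma-w^*\|^2\le\varepsilon^2$. If Assumption 3 also holds, this accuracy can be reached with*

$$O\Big(\big(\kappa+\sqrt{\kappa L/\mu}\big)\log\frac{2L(R+\varepsilon)}{\mu\varepsilon}\Big)$$

*client gradient evaluations in total.*

*(b) Let $d\ge\ln N$ and $R\ge\Delta/\mu$. Any algorithm with mean squared error at most $\varepsilon^2$ under Assumptions 1–3 contacts at least $c\kappa$ distinct clients in the worst case. This holds even if contacted clients disclose their entire loss functions.*

*(c) Under Assumptions 1 and 3, suppose that the gradient field is admissible at every $w$. Draw independent weights $\gamma^t$ from Algorithm 1 with accuracy $\sigma$. Then the iteration $w_0=0$, $w_{t+1}=w_t-(L+\mu t)^{-1}\sum_i\gamma_i^t\nabla F_i(w_t)$ satisfies*

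$$\mathbb E\|w_T-w^*\|^2\le\frac{L^2R^2}{\mu^2T^2}+\frac{\sigma^2}{\mu^2T}.$$

Under the conditions of (b), the first two parts determine the number of distinct clients up to a constant. If also $L/\mu\le\kappa$, they determine the total number of gradient evaluations up to one logarithm.

We outline the lower bound here and give all proofs in Appendix A. A field can be far from every small subspace and still have an easy mean, for example when its vectors come in opposite pairs. We therefore transform it. A linear contraction first produces vectors $r_i$ with no dominant direction. We then lift each $r_i$ to $(r_ir_i^\top/\|r_i\|,\|r_i\|)/\sqrt2$, which increases no distance. Any $K$ lifted vectors are annihilated by a linear functional of norm $O(\sqrt K)$ that is large on the lifted mean. A Gaussian projection hides this component of the mean from every adaptive rule.

## 5 Comparison with Facility Location

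In the matrix model we can compare the optimum with the objective used by DivFL. Call $D$ *Euclidean* if $D_{ij}=\|z_i-z_j\|$ for some vectors $z_i$, as is the case for a multiple of the distances between stored gradients.

**Theorem 3.** *Consider the matrix model, and let $1\le K\le N$.*

*(a) The least error of a deterministic rule with budget $K$ is $G_K$.*

*(b) We have $W_K\le G_K$ and $G_{12K}\le20\beta W_K$. Here $\beta=12\ln(4KN)$ for every metric, and one may take $\beta=\sqrt{32\ln(4K)}$ for Euclidean metrics.*

*(c) Let $\kappa_G(\varepsilon)=\min\{k\ge1:G_k\le\varepsilon\sqrt k\}$. Then $\kappa_G(\varepsilon)/\kappa(\varepsilon)$ is at least $1$. It is $O(\log^2N)$ for every metric and $O(\log 2\kappa(\varepsilon))$ for Euclidean metrics. Each of these two orders is attained along a sequence of instances with $\kappa(\varepsilon)\to\infty$.*

Part (a) is classical (see Creutzig et al., 2009) and is included for comparison. By Theorem 1 and part (b), the error $G_K$ of the best deterministic selection can always be reduced to $G_K/\sqrt K$ with $O(K)$ clients. Conversely, when $d\ge\ln N$, every rule with budget $K$ has error $\Omega(G_{C'K}/(\beta\sqrt K))$ for a universal constant $C'$. Facility location is therefore a nearly correct measure of redundancy on every matrix, provided that selection is randomized. The proof is in Appendix B.

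## 6 Conclusion

Given known dissimilarity bounds and model dimension at least $\ln N$, the optimal subset size is $\Theta(\kappa(\varepsilon))$ on every instance, and an unbiased polynomial-time sampler attains it. The results are theoretical, and the constants are large and not optimized. We assume valid bounds, exact gradients and available clients, and we do not charge for obtaining the bounds. We have not analyzed multiple local steps, or determined the optimal number of gradient evaluations when $L/\mu$ is much larger than $\kappa$.

## Appendix

## A Complete Proofs for Section 4

### A.1 The convex program

Put $\Pi=\lambda^2\operatorname{diag}(q_i/p_i^2)$. Then

$$\delta(H(q,Q))=\operatorname{tr}Q(Q+\Pi)^{-1}=N-\operatorname{tr}\Pi(Q+\Pi)^{-1}.$$

Matrix inversion is operator convex and order-reversing. The first expression is therefore convex and non-increasing in $q$, and the second is concave in $Q$. As $\mathcal Q$ is compact and convex, Sion's minimax theorem gives

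$$\Psi(\lambda)=\max_{Q\in\mathcal Q}\ \inf_q\Big[\sum_iq_i+\delta(H(q,Q))\Big].\tag{5}$$

The maximum exists by upper semicontinuity. If $Q$ is the Gram matrix of $g$, then $H(q,Q)$ has the same nonzero eigenvalues as

$$H_g(q)=\sum_i\frac{p_i^2}{\lambda^2q_i}\,g_ig_i^\top.$$

Since $t/(1+t)\ge\frac12\min\{t,1\}$ for $t\ge0$, we also have the following fact.

$(\ast)$ If $H\succeq0$ and $\delta(H)\le a$, then at most $2a$ eigenvalues of $H$ are at least $1$, and the others sum to at most $2a$.

Let $n(\varepsilon)$ be the least integer $k\ge1$ with $\Psi(\varepsilon/\sqrt k)\le k$.

**Lemma 3.** $n(\varepsilon)/9\le\kappa(\varepsilon)\le8\,n(\varepsilon)$.

*Proof.* Fix an admissible field $g$ with mean zero and a best subspace $U$ of dimension at most $k$. Take $q_i=p_i\operatorname{dist}(g_i,U)/\lambda+\eta$ with $\eta>0$. The matrix $H_g(I+H_g)^{-1}$ is bounded above by both $I$ and $H_g$. Splitting its trace over $U$ and $U^\perp$ gives

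$$\delta(H_g)\le k+\sum_i\frac{p_i^2\operatorname{dist}(g_i,U)^2}{\lambda^2q_i}\le k+\frac{W_k}{\lambda}.$$

Letting $\eta\to0$ in (5) yields $\Psi(\lambda)\le k+2W_k/\lambda$. For $k=\kappa(\varepsilon)$ and $\lambda=\varepsilon/\sqrt{9k}$, this is at most $7k$. Hence $n(\varepsilon)\le9\kappa(\varepsilon)$.

Conversely, let $n=n(\varepsilon)$ and $\lambda=\varepsilon/\sqrt n$, and choose $q$ with $J_\lambda(q)\le2n$. Given an admissible $g$, let $g'=g-\bar g$. Let $U$ be the span of the eigenvectors of $H_{g'}(q)$ with eigenvalue at least $1$. By $(\ast)$, $\dim U\le4n$, and by $(\ast)$ and Cauchy–Schwarz,

$$\sum_ip_i\operatorname{dist}(g_i',U)\le\Big(\sum_iq_i\Big)^{1/2}\Big(\sum_i\frac{p_i^2\operatorname{dist}(g'_i,U)^2}{q_i}\Big)^{1/2}\le\sqrt{2n}\,\sqrt{4n\lambda^2}=\varepsilon\sqrt{8n}.$$

Adding $\bar g$ to $U$ gives $W_{8n}\le W_{4n+1}\le\varepsilon\sqrt{8n}$. ∎

### A.2 Proof of Lemma 1

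Consider an iteration with $x\ge0$, $\sum_ix_i=Z$ and support size $m>m_0$.

*The iteration is well defined.* The set $A=\{i:0<x_i\le2Z/m\}$ has at least $m/2$ elements. The range of $P$ has codimension at most $\dim Y$ in $\mathbb R^A$, so $\sum_{i\in A}(1-P_{ii})\le m/8$. At least $m/4$ indices therefore have $P_{ii}\ge1/2$.

*The invariants are preserved.* For the chosen index, $v_i=1$ and

$$\sum_{j\ne i}v_j^2=\frac{P_{ii}-P_{ii}^2}{P_{ii}^2}\le1.$$

Thus the new vector $x^+$ is nonnegative, and its support size $m^+$ is at most $m$. If $s=-1$, then $x_i^+=0$ and $m^+\le m-1$. The expected number of iterations is therefore at most $2N$. Each increment has mean zero and is orthogonal to $Y$, so it also preserves $Z$.

*The covariance.* Write $X=\operatorname{diag}(x)$ and condition on the current state. We have

$$\mathbb E\,vv^\top\preceq\frac4m\cdot4\sum_iPe_ie_i^\top P=\frac{16}mP.$$

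The projector $P$ is bounded above by the coordinate projector onto $A$. Hence

$$\mathbb E\,x^+x^{+\top}-xx^\top\preceq\frac{16}mXPX\preceq\frac{32Z}{m^2}X.\tag{6}$$

Moreover $\mathbb Ev_j^2\le16/m\le1/4$, so for every $j$,

$$\mathbb E\big[x_j^+\mathbf 1\{s=-1\}\big]=\tfrac12x_j(1-\mathbb Ev_j)\ge\tfrac14x_j.$$

Let $\phi(m)=128Z\max\{0,1/m_0-1/m\}$. This function is non-decreasing, and $\phi(m)-\phi(m-1)\ge128Z/m^2$ for $m>m_0$. It follows that

$$\mathbb E\,\phi(m^+)X^+\preceq\phi(m)X-\frac{32Z}{m^2}X.\tag{7}$$

By (6) and (7), $u^\top(xx^\top+\phi(m)X)u$ is a bounded supermartingale for each fixed vector $u$. Also, $x$ is a bounded martingale. Optional stopping gives $\mathbb Ex=q$ and $\mathbb Exx^\top\preceq qq^\top+(128Z/m_0)\operatorname{diag}(q)$ at termination. ∎

### A.3 The upper bound in Theorem 1

*Step 1.* Minimize $J_\lambda$ over the box $[1/(2N),2k]^N$ to additive accuracy $1/8$. Compute an upper estimate of the value found, to the same accuracy, and accept if the estimate is at most $2k$. Adding $1/(2N)$ to every $q_i$ increases $J_\lambda$ by at most $1/2$. At $k=n(\varepsilon)$ the minimum over the box is therefore at most $k+1/2$, and the test succeeds. So step 1 stops with $k\le n(\varepsilon)\le9\kappa(\varepsilon)$.

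*Step 2.* By $(\ast)$, each $Q\in\mathcal Q$ admits an orthogonal projector $B$ with $\operatorname{tr}B\le4k$ and $\operatorname{tr}((I-B)H(q,Q))\le4k$. The last expression is affine in each of $B$ and $Q$. By the minimax theorem, a single $B$ with $0\preceq B\preceq I$ and $\operatorname{tr}B\le4k$ achieves the bound $4k$ for all $Q$. Step 2 asks only for $8k$.

*Steps 3–5.* We have $\dim E\le8k$, $\dim Y\le10k$ and $Z\le2k$, so Lemma 1 applies. It gives $\gamma\ge0$, $\mathbb E\gamma=p$ and $|\operatorname{supp}\gamma|\le4096k$. Since $(p_i/q_i)_i\in Y$, the weights sum to one.

Put $\xi=\operatorname{diag}(q)^{-1/2}(x-q)$, so that $\gamma-p=\Lambda\xi$. By Lemma 1, $\xi\perp E$ and $\mathbb E\xi\xi^\top\preceq I/16$. Therefore

$$\mathbb E\,\xi\xi^\top\preceq\tfrac1{16}P_{E^\perp}\preceq\tfrac18(I-B).$$

Let $g$ be admissible and let $Q$ be the Gram matrix of $g-\bar g$. Since the entries of $\gamma-p$ sum to zero,

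$$\mathbb E\Big\|\sum_i\gamma_ig_i-\bar g\Big\|^2=\lambda^2\,\mathbb E\,\xi^\top H(q,Q)\xi\le\frac{\lambda^2}8\operatorname{tr}((I-B)H(q,Q))\le\lambda^2k=\varepsilon^2.$$

*Running time.* At most $9N$ values of $k$ are tried. Steps 1 and 2 minimize convex functions to constant additive accuracy. Each function evaluation is a concave maximization over the explicitly given set $\mathcal Q$. Within their affine hulls, all the domains have inner and outer radii of polynomial bit length. The Lipschitz constants on these domains also have polynomial bit length. The ellipsoid method therefore solves both problems in polynomial time (Grötschel et al., 1988). The remaining work is one eigendecomposition and an expected $O(N)$ projections. ∎

### A.4 Proof of Lemma 2

Let $g$ be a mean-zero field whose Gram matrix attains the maximum in (5).

*Flattening the field.* Indices with $g_i=0$ contribute nothing to the infimum in (5). We omit them in this step and set $r_i=0$ for them. The function

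$$q\mapsto\sum_iq_i+\ln\det(I+H_g(q))$$

tends to infinity if any coordinate tends to $0$ or $\infty$. It therefore has a minimizer $q$ in the open orthant. Put $H=H_g(q)$ and $r_i=(I+H)^{-1/2}g_i$. Setting the partial derivatives to zero gives $q_i=p_i\|r_i\|/\lambda$. Consequently,

$$M:=\sum_ip_i\frac{r_ir_i^\top}{\|r_i\|}=\lambda H(I+H)^{-1}\preceq\lambda I,\qquad\frac{\operatorname{tr}M}\lambda=\sum_iq_i=\delta(H).$$

Using this $q$ in (5) shows that $\operatorname{tr}M\ge\lambda\Psi(\lambda)/2$.

*Lifting the field.* Define

$$\Phi(r)=\frac1{\sqrt2}\Big(\frac{rr^\top}{\|r\|},\ \|r\|\Big),\qquad\Phi(0)=0,$$

with the Frobenius inner product on the first component. Then $\|\Phi(r)\|=\|r\|$. If $r,r'$ have norms $a,b$ and the cosine of their angle is $t$, then

$$\|\Phi(r)-\Phi(r')\|^2=(a-b)^2+ab(1-t^2)\le(a-b)^2+2ab(1-t)=\|r-r'\|^2.$$

Both $\Phi$ and $(I+H)^{-1/2}$ are thus non-expansive, so $h_i=\Phi(r_i)$ is an admissible field. Its mean is $\bar h=(M,\operatorname{tr}M)/\sqrt2$. Since $g$ has mean zero, $\|\bar h\|\le\sum_ip_i\|g_i\|\le\Delta$.

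*Separating the mean.* Given $|S|\le K$, let $P$ be the orthogonal projector onto $\operatorname{span}\{r_i:i\in S\}$. The vector $y=(-P,1)$ has norm at most $\sqrt{K+1}\le\sqrt{2K}$. It is orthogonal to every $h_i$ with $i\in S$, whereas

$$\langle y,\bar h\rangle=\frac{\operatorname{tr}M-\operatorname{tr}PM}{\sqrt2}\ge\frac{\lambda(\Psi(\lambda)/2-K)}{\sqrt2}.$$

If $\Psi(\lambda)\le2K$ there is nothing to prove. Otherwise, dividing by $\|y\|$ gives the claim. ∎

### A.5 The lower bound in Theorem 1

Suppose that a rule with budget $K\ge1$ has error at most $\varepsilon$. We will use this guarantee only on admissible fields with $\|\bar g\|\le\Delta$. On other inputs, extend the rule arbitrarily within its budget.

Set $\lambda=\varepsilon/(100\sqrt K)$ and take $h$ from Lemma 2. Let $\sigma$ be the least distance from $\bar h$ to the span of at most $K$ of its vectors. Let $\Gamma$ be a matrix with $d$ rows and independent standard Gaussian entries, and give the rule the field

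$$\tilde g_i=\Gamma h_i/\sqrt{18d}.$$

The standard Chernoff bound $(te^{1-t})^{d/2}$ for the two tails of $\chi^2_d$ at $td$ gives

$$\Pr(\chi_d^2>18d)\le e^{-7d},\qquad\Pr(\chi_d^2<d/16)\le0.4.$$

Apply the first bound to $\bar h$ and to all differences $h_i-h_j$. These are at most $N^2/2$ vectors. With probability at least $1-N^{-5}/2\ge63/64$, the map $\Gamma/\sqrt{18d}$ lengthens none of them. On this event, $\tilde g$ is admissible and its mean has norm at most $\Delta$.

Fix the rule's random seed. Each query reveals $\Gamma$ on one vector determined by the earlier answers. By induction over the queries, conditionally on the transcript, $\Gamma$ remains standard Gaussian on the orthogonal complement of the queried vectors. The mean of $\tilde g$ is thus conditionally Gaussian with covariance $\tau^2I/(18d)$, for some $\tau\ge\sigma$ determined by the transcript.

Among balls of a given radius, a spherical Gaussian gives the largest mass to the one centered at its mean. Whatever the rule outputs, its squared error is therefore at least $\sigma^2/288$ with probability at least $0.6$.

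The two events hold together with probability greater than $1/2$. Averaging the rule's guarantee over $\Gamma$ gives $\varepsilon^2\ge\sigma^2/576$, that is, $\sigma\le24\varepsilon$. By Lemma 2,

$$\Psi(\lambda)\le2K+\frac{96\,\varepsilon\sqrt K}{\lambda}=9602K\le10^4K.$$

Since $\lambda=\varepsilon/\sqrt{10^4K}$, we obtain $n(\varepsilon)\le10^4K$. Lemma 3 gives $\kappa(\varepsilon)\le8\cdot10^4K$. Finally, $K_{\rm opt}(\varepsilon)\ge1$ because admissible fields can be translated arbitrarily. ∎

### A.6 Proof of Theorem 2

(a) The weights are convex, so $\sum_i\gamma_iF_i$ is $\mu$-strongly convex. Hence

$$\mu\|w_\gamma-w^*\|\le\Big\|\sum_i\gamma_i\nabla F_i(w^*)\Big\|.$$

The field on the right is admissible, has mean zero and does not depend on $\gamma$. Theorem 1 gives the first claim.

For the second claim, draw $\gamma$ with accuracy $\mu\varepsilon/2$. By (3), its support size is $m=O(\kappa)$. Split the term $\gamma_i(F_i-\frac\mu2\|\cdot\|^2)$ into $\lceil m\gamma_i\rceil$ equal parts. This writes $\sum_i\gamma_iF_i$ as $\frac\mu2\|\cdot\|^2$ plus an average of at most $2m$ convex $2L$-smooth functions.

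On such a problem, Katyusha (Allen-Zhu, 2017) reduces the expected objective gap by a factor $\eta\le1/2$ using $O((m+\sqrt{mL/\mu})\log(1/\eta))$ component gradients. Started at $0$, its output $\hat w$ satisfies

$$\mathbb E\|\hat w-w_\gamma\|^2\le\eta\frac L\mu\,\mathbb E\|w_\gamma\|^2\le\eta\frac L\mu(R+\varepsilon)^2.$$

Take $\eta=\mu\varepsilon^2/(4L(R+\varepsilon)^2)$ and use the triangle inequality.

(b) For an admissible $g$ with $\|\bar g\|\le\Delta$, let $F_i(w)=\frac\mu2\|w\|^2+\langle g_i,w\rangle$. Then $w^*=-\bar g/\mu$ and Assumptions 1–3 hold. Contacting client $i$ reveals only $g_i$. An algorithm that contacts at most $K$ clients thus gives a rule with budget $K$ and error $\mu\varepsilon$ on these fields. For $K\ge1$, Appendix A.5 gives $K\ge c\kappa$. The case $K=0$ is possible only if $\varepsilon\ge R$, as identical quadratic clients show. In that trivial regime the output $0$ already suffices, so the statement of (b) must be read with $\varepsilon<R$.

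(c) Let $a=L/\mu$ and $u_t=\mathbb E\|w_t-w^*\|^2$. An exact gradient step of size $\eta\le1/L$ contracts the distance to $w^*$ by $1-\eta\mu$. The sampled gradient is conditionally unbiased with variance at most $\sigma^2$. Therefore

$$(t+a)^2u_{t+1}\le(t+a-1)^2u_t+\sigma^2/\mu^2.$$

Sum over $t<T$ and use $T+a-1\ge T$. ∎

## B Proof of Theorem 3

### B.1 Deterministic rules

Query an optimal set and replace each client's vector by that of its nearest selected client. The error is at most $G_K$ by the triangle inequality, as in Balakrishnan et al. (2022).

Conversely, let $S$ be a nonempty set of at most $K$ clients that contains all those queried on the zero field. For a unit vector $u$, the two fields $g_i=\pm\min_{j\in S}D_{ij}\,u$ are admissible and give the same answers. Their means are at least $2G_K$ apart. This proves (a).

### B.2 Points versus subspaces

The span of the vectors of an optimal set shows that $W_K\le G_K$. For the other inequality we may assume $N>12K$.

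*Local radii.* For $\lambda>0$, define $\rho_i>0$ by

$$\sum_jp_j(\rho_i-D_{ij})_+=\lambda,$$

and put $\bar\rho=\sum_ip_i\rho_i$. The triangle inequality gives $|\rho_i-\rho_j|\le D_{ij}$. The ratio $\bar\rho/\lambda$ is continuous, equals $N$ for small $\lambda$, and tends to $1$ as $\lambda\to\infty$. Choose $\lambda$ so that $\bar\rho=12K\lambda$.

Scan the clients in order of increasing radius, keeping $i$ unless a client already kept lies within $2\rho_i$. The balls of radius $\rho_i$ around the kept clients are disjoint. Each contributes at least $\lambda$ to $\bar\rho$, since $\rho_j\ge\rho_i-D_{ij}$. At most $12K$ clients are kept, so

$$G_{12K}\le2\bar\rho.\tag{8}$$

*Maps at one scale.* For every $s>0$ there are unit vectors $\psi_i^s$ with nonnegative inner products such that

$$\|\psi_i^s-\psi_j^s\|\le\frac{\beta D_{ij}}s,\qquad\langle\psi_i^s,\psi_j^s\rangle\le\frac1{4K}\ \text{ whenever }D_{ij}\ge\frac s4.\tag{9}$$

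For Euclidean $D$, take the Gram matrix $\exp(-\beta^2D_{ij}^2/(2s^2))$. It is positive semidefinite, and (9) follows from $1-e^{-t}\le t$ and $\beta^2=32\ln(4K)$.

For general $D$, put $b=4\ln(4KN)$ and normalize the vectors $v_i=(e^{-bD_{iz}/s})_{z=1}^N$. We have $\|v_i\|\ge1$ and $\langle v_i,v_j\rangle\le Ne^{-bD_{ij}/s}$, which gives the second inequality in (9). Entrywise, $|v_i-v_j|\le(bD_{ij}/s)\max\{v_i,v_j\}$. Hence

$$\|\psi_i^s-\psi_j^s\|\le\frac{2\|v_i-v_j\|}{\max\{\|v_i\|,\|v_j\|\}}\le\frac{2\sqrt2\,bD_{ij}}s\le\frac{\beta D_{ij}}s.$$

*Combining the scales.* For $s\in\{2^\ell:\ell\in\mathbb Z\}$, let $t_s(\rho)=\rho\cos(\frac\pi2\log_2(\rho/s))$ if $s/2<\rho<2s$, and $t_s(\rho)=0$ otherwise. Then $\sum_st_s(\rho)^2=\rho^2$. The curve $\rho\mapsto(t_s(\rho))_s$ is continuous and piecewise smooth, with speed $\sqrt{1+(\pi/(2\ln2))^2}<3$. Define

$$g_i=\bigoplus_st_s(\rho_i)\,\psi_i^s.$$

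Only finitely many scales occur, and $\|g_i\|=\rho_i$. Every scale used by $i$ lies in $(\rho_i/2,2\rho_i)$. By (9),

$$\|g_i-g_j\|\le2\beta D_{ij}+3|\rho_i-\rho_j|\le5\beta D_{ij},$$

so $g/(5\beta)$ is admissible. Also by (9), the numbers $a_{ij}=\langle g_i,g_j\rangle/(\rho_i\rho_j)\in[0,1]$ are at most $1/(4K)$ whenever $D_{ij}\ge\rho_i/2$.

*No subspace fits this field.* The matrix $M=\sum_ip_ig_ig_i^\top/\rho_i$ has trace $\bar\rho$. Its nonzero eigenvalues are those of the nonnegative matrix $(a_{ij}p_j\rho_j)_{ij}$. If $D_{ij}<\rho_i/2$, then $\rho_j\le\frac32\rho_i\le3(\rho_i-D_{ij})$. Each row sum of that matrix is therefore at most

$$3\lambda+\frac{\bar\rho}{4K}=\frac{\bar\rho}{2K},$$

and so is every eigenvalue of $M$. For a subspace $U$ of dimension at most $K$, with orthogonal projector $P$,

$$\sum_ip_i\operatorname{dist}(g_i,U)\ge\sum_ip_i\frac{\operatorname{dist}(g_i,U)^2}{\rho_i}=\operatorname{tr}M-\operatorname{tr}PM\ge\frac{\bar\rho}2.$$

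Thus $W_K\ge\bar\rho/(10\beta)$. Together with (8), this proves (b).

### B.3 Subset sizes and sharpness

Since $W_k\le G_k$, we have $\kappa\le\kappa_G$. Apply (b) with $K=\kappa(\varepsilon)$ and let $k=\lceil400\beta^2\rceil K$. Then

$$G_k\le G_{12K}\le20\beta\varepsilon\sqrt K\le\varepsilon\sqrt k,$$

which gives both upper bounds in (c).

For sharpness, place equally weighted clients on $\{0,1\}^m$, where $m$ is a large multiple of $16$. Use either the Hamming metric or its square root, which is Euclidean. In both cases an admissible field changes by at most $1$ along each edge of the cube. By Parseval's identity, its vector-valued Fourier coefficients $\widehat g(A)$ satisfy

$$\sum_{A\subseteq[m]}|A|\,\|\widehat g(A)\|^2\le m/4.$$

Let $K$ be the number of sets $A$ with $|A|<m/8$. The mean squared distance from the field to the span of the corresponding coefficients is at most $2$. Hence $W_K\le\sqrt2$, and $\kappa(\varepsilon)\le K$ for $\varepsilon=\sqrt{2/K}$.

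The binary entropy bound gives $K\le2^{0.55m}$. It also shows that a Hamming ball of radius $m/16$ has at most $2^{0.34m}$ points. For $k\le2^{0.65m}$, any $k$ such balls therefore miss at least half of the cube. For these $k$, we get $G_k\ge m/32$ in the Hamming metric and $G_k\ge\sqrt m/8$ in the Euclidean metric. For large $m$ it follows that

$$\kappa_G(\varepsilon)\ge\frac{Km^2}{2048}\quad\text{(Hamming)},\qquad\kappa_G(\varepsilon)\ge\frac{Km}{128}\quad\text{(Euclidean)}.$$

Since $\log_2N=m$ and $\log_2\kappa(\varepsilon)\le m$, both orders are attained. Finally, $K$ grows exponentially in $m$ while $\kappa_G/\kappa=O(m^2)$, so $\kappa(\varepsilon)\to\infty$. ∎
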